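# A Near-Maximal Computational–Statistical Gap for Causal Inference over Credal Polytopes under Randomized ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

A credal set can make a causal effect very cheap to estimate. We ask whether an efficient algorithm can realize this saving. The algorithm receives a polytope of joint laws for a binary treatment, a binary outcome and a covariate with $K$ values, together with samples from one of these laws. Assume the randomized exponential time hypothesis (ETH), and fix $\delta>0$ and a tolerance $\eta>0$. We give a class of polytopes whose identification width is approximately a known constant $\kappa=\kappa(\delta,\eta)$. On each of them, a constant number of samples determines the adjusted effect to within $\eta\kappa$. Yet no algorithm with $K^{1-\delta}$ samples and time $2^{K^{1-\delta}}$ attains error $(\frac12-\eta)\kappa$ throughout the class, although error about $\kappa/2$ needs no data. Both exponents are optimal up to $\delta$. The covariate is uniform, and all propensities lie within $\eta$ of $1/2$. The same barrier applies to treatment choice, where the worst-case regret of such algorithms is essentially no better than that of a coin flip. We also prove an equivalence. For polytopes with fixed overlap, every constant-sample guarantee can be matched in polynomial time, up to a factor of two in error, if and only if $\mathsf{NP}\subseteq\mathsf{BPP}$.

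**Keywords:** credal sets, causal inference, sample complexity, computational–statistical gaps, minimax regret, probabilistically checkable proofs

## 1 INTRODUCTION

Adjusting for a covariate with $K$ values takes nearly $K$ samples when only overlap is known [Zeng et al., 2024]. Additional knowledge can lower this cost. Mai et al. [2026] represent such knowledge by a credal set $\mathcal P$, a convex set of observational laws. They bound the sample complexity from below using pairs of laws that are hard to distinguish. Separately, they show that computing the range of the causal effect over $\mathcal P$ is NP-hard.

These results leave open whether the information-theoretic sample complexity can be attained by a feasible procedure. Hardness of the range does not settle this. An estimator needs the effect at only one law, and it has data from that law. There is also reason for optimism. With known propensities the effect is linear in the law, and convex programming gives nearly minimax estimators [Juditsky and Nemirovski, 2009].

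We show that an arbitrarily small fixed uncertainty in the propensities changes the answer. Under a standard worst-case hypothesis, a credal set can reduce the sample complexity to a constant while feasible algorithms still need almost as many samples as if it were absent.

The paper has three contributions. First, Theorem 3 gives, under randomized ETH, a gap of $O(1)$ against $K^{1-\delta}$ samples that persists up to time $2^{K^{1-\delta}}$. The accuracy is a constant depending on $\delta$ and the tolerance. The algorithm is even told the approximate range of the effect. Second, Section 5 shows that both exponents are optimal, and that matching all constant-sample guarantees in polynomial time is equivalent to $\mathsf{NP}\subseteq\mathsf{BPP}$. Third, Theorem 11 extends the barrier to randomized treatment decisions. All lower bounds concern algorithms that receive the polytope as input and must work throughout the stated class.

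## 2 RELATED WORK

**Estimation in convex models.** Two-point bounds determine the minimax rate of a linear functional on a convex model, under regularity conditions [Donoho and Liu, 1991]. Juditsky and Nemirovski [2009] give an algorithmic version for observation schemes that include strictly positive discrete laws. Our result shows that this algorithmic guarantee does not extend to the adjustment functional unless $\mathsf{NP}\subseteq\mathsf{BPP}$.

**Computation with credal and causal models.** The hardness results of Mauá et al. [2013] and Mai et al. [2026] concern bounds computed without samples. Kosoy and Pathak [2026] study the tractability of bandit learning with credal hypotheses. Bhattacharya and Sen [2025] find computational barriers for treatment effects under interference. In our setting the units are independent, and the effect of any given law is easy to compute.

**Computational–statistical gaps.** Most known gaps use cryptographic or average-case assumptions [Decatur et al., 1999, Berthet and Rigollet, 2013]. The closest work is Blanc et al. [2025], who obtain gaps for PAC learning from worst-case exponential hardness of NP. We follow their idea of a reduction that spends time exponential in the sample size. A learner, however, returns a whole hypothesis from which a witness can be decoded, whereas our estimator returns one number. Our model must also be convex, so the sample-efficient estimator has to succeed on every mixture of the laws we construct.

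**Proof systems and pseudorandomness.** We use the smooth strong proofs of proximity of Paradise [2021], which strengthen those of Dinur et al. [2019]. They have polynomial length. We obtain the nearly linear length we need through standard arithmetization and composition [Babai et al., 1991, Ben-Sasson et al., 2006, Ben-Sasson and Sudan, 2008]. Our bound on sparse parities is of the kind used by Gavinsky et al. [2007], and the decoding step is the many-bit argument of Goldreich and Levin [1989]. Hirahara [2022] also combines checkable proofs with pseudorandom masks, to prove NP-hardness of learning programs.

## 3 PRELIMINARIES

**Causal estimand.** Let $X,Y\in\{0,1\}$, and let $Z\in[K]$ be a valid adjustment variable. The target is

$$\theta(P)=\sum_z P(Z=z)\,P(Y=1\mid X=1,Z=z).$$

We write $\theta_0(P)$ for the same expression with $X=0$.

**Credal polytopes.** A credal polytope $\mathcal P$ is a nonempty set of joint laws given by rational linear constraints on the $4K$ cell probabilities. It has overlap $\beta$ if $P(X=1,Z=z)\ge\beta P(Z=z)$ for all $z$ and all $P\in\mathcal P$. Its identification width is $\max_{\mathcal P}\theta-\min_{\mathcal P}\theta$.

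**Estimators and algorithms.** The minimax risk from $n$ independent samples is

$$R_n(\mathcal P)=\inf_{\hat\theta}\sup_{P\in\mathcal P}\mathbb E_P|\hat\theta-\theta(P)|,$$

where $\hat\theta$ is computationally unrestricted. An *algorithm* is a single randomized program whose input is the description of $\mathcal P$ and the samples.

**Complexity assumption.** The following hypothesis is implied by randomized ETH through the sparsification lemma [Impagliazzo et al., 2001].

**Hypothesis 1.** *For no $\alpha>0$ can satisfiability of Boolean circuits of size $s$ be decided with bounded error in randomized time $2^{O(s^{1-\alpha})}$.*

**Conventions.** We identify bits with signs by $t\mapsto(-1)^t$. The symbol $\operatorname{dist}$ denotes relative Hamming distance. Fixed parameters are rational.

## 4 COMPUTATIONAL LOWER BOUNDS ON SAMPLE COMPLEXITY

### 4.1 THE GAP THEOREM

**Definition 2 (Statistically easy polytopes).** The class $\mathcal C(\eta,\kappa,n_0)$ consists of the credal polytopes with the following properties.

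1. Under every $P\in\mathcal P$, the covariate is uniform, all propensities are within $\eta$ of $1/2$, and $\theta_0(P)=(1+\kappa)/2$.
2. The minimum and maximum of $\theta$ are within $\eta\kappa$ of $\frac12$ and $\frac12+\kappa$, respectively.
3. $R_{n_0}(\mathcal P)\le\eta\kappa$.
4. The description of $\mathcal P$ has at most $n_0K\log K$ bits.

On this class, the constant estimate $(1+\kappa)/2$ has error at most $(\frac12+\eta)\kappa$. Since $\theta_0$ is known, estimating $\theta$ is the same as estimating the average treatment effect.

**Theorem 3 (Computational–statistical gap).** *For all $\delta,\eta\in(0,1/8)$ there are $\kappa>0$ and $n_0<\infty$ such that the following holds. Suppose that, for every $\mathcal P\in\mathcal C(\eta,\kappa,n_0)$ and every $P\in\mathcal P$, an algorithm satisfies*

$$\Pr\Big(|\hat\theta-\theta(P)|\le(\tfrac12-\eta)\kappa\Big)\ge\tfrac12+\eta .$$

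*(a) If for all large $K$ it uses at most $K^{1-\delta}$ samples and time $2^{K^{1-\delta}}$, then Hypothesis 1 is false.*

*(b) If for all large $K$ it uses at most $(\log K)^{1-\delta}$ samples and polynomial time, then $\mathsf{NP}\subseteq\mathsf{BPP}$.*

The hard polytope is an affine image of a cube. One vertex $v^*$ encodes the unique satisfying input of a circuit. On the whole cube, the causal effect is approximately a function of the distance to $v^*$. Someone who knows $v^*$ can estimate that distance from a few samples. We show that an algorithm able to recognize samples from $v^*$ can be used to find the satisfying input.

### 4.2 STABLE CONSTRAINT SYSTEMS

A *constraint system* is a list of Boolean constraints on sign variables, with repetitions allowed. Let $\operatorname{viol}(x)$ be the fraction violated by an assignment $x$. Let $\nu_j$ be the fraction that involve variable $j$. All $o(1)$ terms below refer to $k\to\infty$ and are uniform over circuits and assignments.

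**Lemma 4 (Stable encoding of nearly linear size).** *For every $\alpha>0$ there are constants $q,C$ and a randomized polynomial-time procedure with the following property. Its input is a circuit of size at most $k$, with exactly one satisfying input and $1\le b\le k$ marked wires. For large $k$ it outputs at most $k^{1+\alpha/2}$ constraints, each on at most $q$ variables. Call variables $1,\dots,b$ the pad. With probability $1-o(1)$, some assignment $\pi$ satisfies all the constraints, and:*

*(a) $\pi_1,\dots,\pi_b$ are the values of the marked wires on the satisfying input;*

*(b) $1/(Cb)\le\nu_i\le C/b$ for $i\le b$, $\nu_j\le C/k$ for $j>b$, and every constraint involves a variable outside the pad;*

*(c) every assignment $x$ satisfies*

$$\sum_j\nu_j\mathbf 1\{x_j\ne\pi_j\}\le C\operatorname{viol}(x)+o(1).$$

*Proof sketch.* Route the circuit through a grid of large constant dimension. Encode its solution by a unique table of low-degree polynomials, which can be tested along lines. Subsample the lines and attach a smooth strong proof of proximity to each. The lines are short, so the polynomial overhead of these proofs is small compared with $k$. See Appendix B.1. □

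### 4.3 FROM CONSTRAINTS TO CREDAL SETS

The next lemma contains the only nonlinearity that we need from the adjustment formula.

**Lemma 5 (Adjustment approximates local functions).** *Fix $S\ge1$ and $\eta,\xi\in(0,1/8)$. There are a rational $\kappa\in(0,1/4]$ and rational vectors $\lambda_1,\dots,\lambda_J\in\mathbb R^S$, with $\|\lambda_j\|_1\le\eta$ and $\lambda_j=\eta e_j$ for $j\le S$, having the following property. For every $f:\{\pm1\}^S\to\{0,1\}$, with multilinear extension $\tilde f$, there are rationals $\gamma_j\in[-1,1]$ such that*

$$\Big|\frac1J\sum_{j=1}^J\frac{\gamma_j}{4(1+\lambda_j\cdot v)}-\kappa\tilde f(v)\Big|\le\kappa\xi\qquad\text{for all }v\in[-1,1]^S.$$

*Proof.* Consider the uniformly closed span of the functions $v\mapsto(1+\lambda\cdot v)^{-1}$, with $\lambda$ rational and $\|\lambda\|_1\le\eta$. By taking difference quotients, it contains all their partial derivatives in $\lambda$ at zero. These are nonzero multiples of all the monomials in $v$. Hence each $\tilde f$ is within $\xi$ of a finite rational combination of such functions.

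There are finitely many $f$. Collect all the vectors used, add the $\eta e_j$, and let the integer $c\ge1$ bound all coefficients in absolute value. Divide the coefficients by $c$ and put $\kappa=1/(4Jc)$. □

Fix $\alpha=\delta/4$, $\xi=\eta/4$ and $r=2\lceil1/\alpha\rceil$. Let $b=b(k)\to\infty$ with $b\le k^{1-2\alpha}$. We turn the system of Lemma 4 into a polytope in three steps.

**Masking.** Write $p=(x_1,\dots,x_b)$. For each $j>b$, draw independent uniform positions $a(j,1),\dots,a(j,2r)\in[b]$, and substitute

$$x_j=c_j\prod_{s=1}^{2r}p_{a(j,s)}.\tag{1}$$

The new variables are $v=(p,c)$. Let $N$ be their number, and let $v^*=(p^*,c^*)$ correspond to $\pi$.

Each constraint now reads a list of *slots*. For each pad variable $i$ that it involves, it has a slot holding $p_i$. For each other variable $j$, it has a slot $(j,0)$ holding $c_j$ and slots $(j,s)$ holding $p_{a(j,s)}$. Repeat slots so that every list has length $q'=q(2r+1)$. The names of the slots do not depend on $a$.

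**Grouping.** Let $L$ be a constant, fixed in Proposition 6. Draw $G=\lceil k^{1+\alpha}\rceil$ independent groups. A group consists of $2^l$ independent uniform constraints, where $l$ is uniform on $[L]$. Concatenate their slot lists, and repeat slots to reach length $S=2^Lq'$.

Let $v_g$ be the vector of values in the slots of group $g$. Let $f_g$ indicate that all its constraints hold. When several slots hold the same variable, $f_g$ reads only the first. Thus $\tilde f_g(v_g)$ is multilinear in $v$.

**Strata.** Let $Z$ be uniform on $[G]\times[J]$, so that $K=GJ$. Take the coefficients $\gamma_{g,j}$ for $f_g$ from Lemma 5. In stratum $z=(g,j)$, put $t=\lambda_j\cdot v_g$ and define

$$P_v(X=1,Y=1\mid z)=\frac{1+t}4+\frac{\gamma_{g,j}}8,\qquad P_v(X=1,Y=0\mid z)=\frac{1+t}4-\frac{\gamma_{g,j}}8.\tag{2}$$

With the remaining probability $(1-t)/2$, let $X=0$ and $Y\sim\mathrm{Bern}((1+\kappa)/2)$. The joint law is affine in $v$, so

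$$\mathcal P=\{P_v:v\in[-1,1]^N\}$$

is a polytope. Its causal effect is described by the two functions

$$D(v)=\frac1{Gq'}\sum_{g=1}^G\sum_{s=1}^{q'}\frac{1-v_{g,s}v^*_{g,s}}2,\qquad F(t)=\frac1L\sum_{l=1}^L(1-t)^{2^l}.$$

**Proposition 6 (The effect on the whole polytope).** *There are $L$ and $n_0$, depending only on $\delta$ and $\eta$, such that with probability $1-o(1)$:*

*(a) $|\theta(P_v)-\frac12-\kappa F(D(v))|\le2\kappa\xi$ for all $v\in[-1,1]^N$;*

*(b) $\theta(P_{v^*})\ge\frac12+\kappa(1-2\xi)$, while $\theta(P_{(p^*,c)})\le\frac12+3\kappa\xi$ for all but an $o(1)$ fraction of sign vectors $c$;*

*(c) $\mathcal P\in\mathcal C(\eta,\kappa,n_0)$, with a description computable in polynomial time.*

*Proof sketch.* At a vertex, the fraction of satisfied groups is close to $F(\operatorname{viol})$. Stability makes $\operatorname{viol}$ and $D$ comparable up to constant factors, and $F$ barely changes under such factors. Independent rounding extends the approximation to the whole cube. Finally, $D$ is a bounded linear functional of $P_v$. See Appendix B.2. □

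### 4.4 RECOVERING THE WITNESS

A sample from (2) reveals at most one slot. The following lemma shows that the masks in (1) hide what a small sample reveals, provided the pad is random.

**Lemma 7 (Sparse parities under leakage).** *Let $p$ be uniform on $\{\pm1\}^b$, and let $\sigma(p)$ take at most $2^n$ values. Let $r\ge2$ be even. Let $\chi$ consist of at most $n$ products, each of $r$ entries of $p$ at independent uniform positions, and let $a'$ list these positions. If $\zeta=n(4rn/b)^{r/2}\le1/2$, then*

$$d_{TV}\big((a',\sigma,\chi),(a',\sigma,\chi')\big)\le2^{-n}+\sqrt\zeta,$$

*where $\chi'$ is an independent vector of uniform signs.*

The proof is a second-moment calculation, given in Appendix B.3.

Call an algorithm a *separator* if, on $\mathcal C(\eta,\kappa,n_0)$, it outputs $\mathbf 1\{\theta>\theta_0\}$ with probability at least $\frac12+\eta$ whenever $|\theta-\theta_0|>(\frac12-\eta)\kappa$.

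**Proposition 8 (Separators decide satisfiability).** *Suppose that, for all large $k$, a separator uses at most $n=\lfloor b^{1-\alpha}\rfloor$ samples and time $T$ when $K=J\lceil k^{1+\alpha}\rceil$. Then satisfiability of circuits of size $s$ can be decided with bounded error in time $2^{O(b)}\operatorname{poly}(k,T)$, where $k=s\operatorname{polylog}s$.*

*Proof sketch.* Let the pad be a random linear hash $Aw$ of the witness $w$. Given a candidate pad, enumerate all possible unmasked values of the sampled variables. Measure whether any of them makes the separator behave differently than it does on random values. For the true pad, one does. For a uniform pad, none does, by Lemma 7. This distinguishes $Aw$ from uniform, and Goldreich–Levin decoding recovers $w$. See Appendix B.4. □

*Proof of Theorem 3.* Comparing $\hat\theta$ with $(1+\kappa)/2$ gives a separator.

For (a), take $b=\lfloor k^{1-2\alpha}\rfloor$. For large $k$ we have $K^{1-\delta}\le k^{1-3\alpha}\le\lfloor b^{1-\alpha}\rfloor$. Proposition 8 then decides satisfiability in time $2^{O(k^{1-2\alpha})}\le2^{O(s^{1-\alpha})}$.

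For (b), take $b=\lceil\log k\rceil$. Then $(\log K)^{1-\delta}\le\lfloor b^{1-\alpha}\rfloor$ for large $k$, and the running time is polynomial. □

## 5 MATCHING UPPER BOUNDS

The exponent of the sample size in Theorem 3(a) cannot exceed one. The plug-in estimator ignores $\mathcal P$ and runs in polynomial time. With propensities in $[\beta,1-\beta]$, its mean squared error is $O(K^2/(\beta n)^2+1/(\beta n))$ [Zeng et al., 2024, Theorem 1]. Thus $O(K)$ samples suffice at any fixed accuracy.

The exponent of the running time cannot exceed one either.

**Proposition 9 (Computing a constant-sample estimator).** *Fix $\beta,\varepsilon>0$ and $n_0$. On credal polytopes with overlap $\beta$ and $R_{n_0}(\mathcal P)\le\varepsilon$, an algorithm using $n_0$ samples attains expected error at most $2\varepsilon$:*

*(a) in time $2^{O(K)}$ times a polynomial in the description length;*

*(b) in polynomial time, if $\mathsf{NP}\subseteq\mathsf{BPP}$.*

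*Proof sketch.* An estimator is a table of polynomial size. It can be found by linear programming over a net of $\mathcal P$, or by a search in the polynomial hierarchy. See Appendix B.5. □

**Corollary 10 (An exact equivalence).** *The following are equivalent.*

1. $\mathsf{NP}\subseteq\mathsf{BPP}$.
2. *For all fixed $\beta,\varepsilon,n_0$, some polynomial-time algorithm with a bounded number of samples has expected error at most $2\varepsilon$ on every credal polytope with overlap $\beta$ and $R_{n_0}(\mathcal P)\le\varepsilon$.*

*Proof.* Proposition 9(b) gives one direction. For the other, take $\kappa,n_0$ from Theorem 3 with $\delta=\eta=1/20$, and put $\beta=1/4$ and $\varepsilon=\eta\kappa$. By Markov's inequality, the error exceeds $0.45\kappa$ with probability at most $2/9$. Theorem 3(b) applies. □

## 6 MINIMAX REGRET FOR EFFICIENT CAUSAL DECISIONS

Suppose that we must choose between treatment, with value $\theta(P)$, and control, with value $\theta_0(P)$. Regret is the value of the better action minus the value of the chosen one.

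Mai et al. [2026] observe that a fair coin halves worst-case regret between two symmetric worlds. On $\mathcal C(\eta,\kappa,n_0)$, a fair coin has expected regret at most $(\frac14+\frac\eta2)\kappa$. An unrestricted rule does much better. Thresholding $\hat\theta$ at $\theta_0$ has regret at most $|\hat\theta-\theta|$, so the minimax regret from $n_0$ samples is at most $\eta\kappa$.

**Theorem 11 (The coin flip is nearly optimal among efficient rules).** *Take $\delta,\eta,\kappa,n_0$ as in Theorem 3, and assume Hypothesis 1. No algorithm using $K^{1-\delta}$ samples and time $2^{K^{1-\delta}}$ has expected regret at most $(\frac14-\eta)\kappa$ for all $P\in\mathcal P\in\mathcal C(\eta,\kappa,n_0)$ with $K$ large.*

*Proof.* Suppose that $|\theta-\theta_0|>(\frac12-\eta)\kappa$. Such an algorithm chooses the wrong action with probability at most $(\frac14-\eta)/(\frac12-\eta)\le\frac12-\eta$. It is therefore a separator, and the proof of Theorem 3(a) applies. □

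## 7 DISCUSSION

**Where the difficulty lies.** The hard instances have a known covariate law, nearly constant propensities and an approximately known width. Their sample-efficient estimator is a fixed function of a weighted sample mean. The intractable step is finding the weights.

**Scope.** The lower bounds are conditional and worst-case, and they make no claim about typical elicited credal sets. The constant $\kappa$ is very small, $n_0$ is very large, and both depend on $\delta$ and $\eta$. Time spent preprocessing $\mathcal P$ counts toward the running time. This last condition is necessary, because a constant-sample estimator can always be stored in a table of polynomial size.

## 8 CONCLUSION

Convex prior knowledge can make a causal effect statistically easy without making it feasible to estimate. Under randomized ETH, there are credal polytopes for which a constant number of samples suffices, yet any algorithm handling all of them needs nearly linear sample size or nearly exponential time. Information-theoretic bounds alone therefore do not determine what can be estimated or decided under credal uncertainty.

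## A BACKGROUND RESULTS

**Low-degree test [Friedl and Sudan, 1995].** There is an absolute constant $C_0$ with the following property. Let $\mathbb F$ be a prime field with $|\mathbb F|\ge C_0d$, and let $f:\mathbb F^m\to\mathbb F$. Suppose that the restriction of $f$ to a uniform line has expected distance $\rho$ from the polynomials of degree at most $d$. Then $f$ is within distance $C_0\rho$ of a polynomial of total degree at most $d$.

**Smooth strong canonical proofs of proximity [Paradise, 2021].** There are absolute constants $q_0,\rho_0>0$ and a polynomial-time procedure with the following property. It maps a satisfiable circuit $V$ to a constraint system on the input string $y$ and an auxiliary string $y'$. Each constraint reads at most $q_0$ bits. There is a map $\Pi$ such that $(y,\Pi(y))$ satisfies all constraints whenever $V(y)=1$, and

$$\operatorname{viol}(y,y')\ge\rho_0\min_{\bar y:\,V(\bar y)=1}\max\{\operatorname{dist}(y,\bar y),\operatorname{dist}(y',\Pi(\bar y))\}.$$

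A uniform constraint reads any given bit of $y$ with probability at most $q_0/|y|$, and any given bit of $y'$ with probability at most $q_0/|y'|$. By adding an ignored uniform query to $y$, we may assume that every constraint reads a bit.

**Goldreich–Levin decoding [Goldreich and Levin, 1989].** Let $w\in\mathbb F_2^s$. Suppose that a randomized sign-valued procedure has correlation at least $\epsilon$ with $(-1)^{u\cdot w}$ on a uniform input $u$. Then $\operatorname{poly}(s,1/\epsilon)$ time and calls suffice to produce a list that contains $w$ with probability at least $1/2$.

**Isolation and hashing.** Adding a random number of pairwise independent affine hash equations to a satisfiable circuit with at most $s$ inputs leaves exactly one solution with probability $\Omega(1/s)$ [Valiant and Vazirani, 1986]. Random Toeplitz matrices with random offsets give such hashes. Multiplication by a Toeplitz matrix with dimensions $O(s)$ is a convolution, and has circuits of size $s\operatorname{polylog}s$ [Schönhage and Strassen, 1971].

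## B FULL PROOFS

### B.1 PROOF OF LEMMA 4

Let $m$ be a large constant, $h=\lceil k^{1/m}\rceil$, $H=\{0,\dots,h-1\}$ and $d=3mh$. Choose a prime field $\mathbb F$ of size $O(h)$ with $|\mathbb F|\ge\max\{6,C_0\}d$. Implied constants may depend on $m$, but the exponent in each $\operatorname{poly}(h)$ is absolute.

*Step 1: Place the circuit on a grid.* Express the circuit by $O(k)$ equations of degree at most two over $\mathbb F$. They say that the inputs are Boolean, the gates are correct and the output is one.

Choose a map $\iota:H^m\to[b]$ whose fibres differ in size by at most one. For every $u\in H^m$, add a copy of marked wire $\iota(u)$. Using chains of equal copies, arrange that each variable occurs in $O(1)$ equations. The system has size $O(h^m)$ and exactly one solution.

Place $O(1)$ variables and equations at each point of $H^m$, with the copy for $u$ placed at $u$. Join each variable to each of its equations by a grid path through an independent uniform intermediate point. On each half of the path, correct the coordinates in order [Valiant and Brebner, 1981].

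A first half-path can visit $u$ while correcting coordinate $i$ only under two conditions. Its source must agree with $u$ after coordinate $i$, which holds for $O(h^i)$ paths. Its intermediate point must agree with $u$ before coordinate $i$, which has probability $h^{1-i}$. Second halves are symmetric. The expected number of paths through $u$ is therefore $O(h)$. By Chernoff's bound, with probability $1-o(1)$ every point meets $O(h)$ paths. The procedure aborts otherwise.

Give each point $B=O(h)$ registers. Copy values along the paths by equality equations, and force unused registers to zero. At each $u\in H^m$ we now have $O(h)$ equations of degree at most two,

$$E\big(u;f(u),f(u+e_1),\dots,f(u+e_m)\big)=0,$$

which do not involve neighbors outside the grid. They have a unique solution $f:H^m\to\mathbb F^B$. We let the first register of $f(u)$ hold marked wire $\iota(u)$. Add zero equations so that all points have equally many. Extend each coefficient of $E$ to a polynomial in $u$ of individual degrees less than $h$.

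*Step 2: Define a unique polynomial table.* Let $Z_H(t)=\prod_{a\in H}(t-a)$. Consider tuples of vector-valued polynomials $T=(f^0,\dots,f^m,g^1,\dots,g^m)$ on $\mathbb F^m$ such that:

- (i) Each $f^i$ has individual degrees less than $h$. Each $g^i$ has degree less than $h$ in each of $u_1,\dots,u_{i-1}$, and less than $3h$ in each other variable.
- (ii) $f^i(u)=f^0(u+e_i)$ for $i\in[m]$.
- (iii) $E(u;f^0(u),\dots,f^m(u))=\sum_{i=1}^mZ_H(u_i)g^i(u)$.

There is exactly one such tuple $T^*$. Indeed, (ii) and (iii) force $f^0$ to solve the grid system on $H^m$. Conditions (i) and (ii) then determine all the $f^i$.

With these $f^i$, the left side of (iii) has individual degrees less than $3h$ and vanishes on $H^m$. Divide it by $Z_H(u_1)$, divide the remainder by $Z_H(u_2)$, and continue. The final remainder has individual degrees less than $h$ and vanishes on $H^m$, so it is zero. The quotients satisfy (i). Conversely, (i) forces each $g^i$ in turn to be the corresponding quotient.

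The table $T^*$ has total degree at most $d$ and takes values in $\mathbb F^{B'}$, where $B'=O(h)$.

*Step 3: Test along lines.* A test is a line $\ell$ together with a set $V_\ell$ of valid tables on it. With probability $1/2$, take a uniform line, and let validity mean degree at most $d$. Otherwise take a uniform $i\in[m]$ and a uniform line in direction $e_i$. Validity then means the bounds of (i) in the variable $u_i$, identity (ii) for this $i$, and identity (iii), all along the line.

The restriction $T^*|_\ell$ is always valid. All valid tables have degree at most $d$, and distinct tables of that degree on a line have distance at least $5/6$.

For an arbitrary $T:\mathbb F^m\to\mathbb F^{B'}$, put $\rho(T)=\mathbb E\operatorname{dist}(T|_\ell,V_\ell)$. We claim that

$$\operatorname{dist}(T,T^*)=O(\rho(T)).\tag{3}$$

We may assume that $\rho=\rho(T)$ is below a small constant. By the low-degree test, for each $\mu\in\mathbb F^{B'}$ the scalar function $\mu\cdot T$ is within $2C_0\rho$ of a polynomial $T_\mu$ of total degree at most $d$. The polynomials $T_{\mu+\mu'}$ and $T_\mu+T_{\mu'}$ are within $6C_0\rho<5/6$ of each other, so they coincide. Since $\mathbb F$ is prime, $T_\mu=\mu\cdot T'$ for a polynomial table $T'$ of total degree at most $d$. Averaging over $\mu$ gives $\operatorname{dist}(T,T')\le4C_0\rho$.

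Suppose that $T'\ne T^*$. Then $T'$ violates one of (i)–(iii). The violation is witnessed by a nonzero polynomial of total degree at most $3d$. For (i) this is the coefficient of a forbidden power of some $u_i$. For (ii) or (iii) it is a component of the difference of the two sides.

By the Schwartz–Zippel lemma, $T'$ is invalid on at least half of the lines in some axis direction. On each of these it is at distance at least $5/6$ from $V_\ell$. Hence $\rho(T')\ge5/(24m)$. A uniform point on a random test line is uniform in $\mathbb F^m$, so $\rho(T')\le\rho+\operatorname{dist}(T,T')=O(\rho)$. This is a contradiction for small $\rho$, which proves (3).

*Step 4: Subsample and compose.* Draw $M_0=h^3|\mathbb F|^m$ independent tests. There are $\exp(O(|\mathbb F|^mh\log h))$ tables. By the Hoeffding and Chernoff bounds, two events hold with probability $1-o(1)$. First, the empirical version of $\rho(T)$ is within $o(1)$ of $\rho(T)$ for all $T$. Second, the number of sampled lines through each point is within a factor of two of $M_0|\mathbb F|^{1-m}$.

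Encode symbols of $\mathbb F^{B'}$ by a binary code of length $\Lambda=\operatorname{poly}(h)$ and constant relative distance, with efficient encoding and inversion. Let the first half of each codeword repeat a flag bit, which records whether the first coordinate of the symbol equals one. Introduce a block of $\Lambda$ variables for each $u\in\mathbb F^m$.

For each sampled test, a circuit of size $\operatorname{poly}(h)$ checks that the blocks on its line encode a valid table. The coefficients of $E$ on that line are computed in advance and hard-wired. Apply the proof of proximity to this circuit, with fresh auxiliary variables. By padding the verifiers' random strings, give all tests the same number of constraints, at least $\Lambda$ and at most $\operatorname{poly}(h)$.

Finally, introduce the pad variables. For each $u\in H^m$ and each flag position in block $u$, add a *link* constraint equating that position with pad variable $\iota(u)$. Repeat the list of links until it forms between one third and one half of the system.

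For large $k$ there are at most $h^{m+c}$ constraints, where $c$ is absolute. Choosing $m>2c/\alpha$ gives the size bound. Let $\pi$ consist of the encoding of $T^*$, the canonical auxiliary strings and the marked wire values. It satisfies all the constraints, and (a) holds.

Pad variables have weight $\Theta(1/b)$. By smoothness, block variables have weight $O(1/(\Lambda|\mathbb F|^m))$. Each variable in an auxiliary string $y'$ has weight $O(1/(M_0|y'|))$. This proves (b).

*Step 5: Prove stability.* Fix an assignment $x$. Call a quantity *small* if it is at most $O(\operatorname{viol}(x))+o(1)$.

By the proof of proximity, each sampled test has a table $T_\ell\in V_\ell$ and a number $\epsilon_\ell$ with the following properties. The blocks on $\ell$ are together within $\epsilon_\ell$ of the encoding of $T_\ell$. The auxiliary string is within $\epsilon_\ell$ of the corresponding canonical string. The average of $\epsilon_\ell$ is small.

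Decode every block to a nearest codeword, obtaining a table $T$. If $T(u)\ne T_\ell(u)$, then block $u$ is at least half the code distance from the encoding of $T_\ell(u)$. Hence $\operatorname{dist}(T|_\ell,T_\ell)=O(\epsilon_\ell)$, and $\rho(T)$ is small. By (3), $\operatorname{dist}(T,T^*)$ is small.

The sampled lines cover the points evenly up to a constant factor, so the average of $\operatorname{dist}(T_\ell,T^*|_\ell)$ is small. This distance is either zero or at least $5/6$. Thus $T_\ell=T^*|_\ell$ for all but a small fraction of the tests.

It follows that $x$ differs from $\pi$ on a small fraction of the block variables, and on a small average fraction of each auxiliary string. By Step 4, these variables have small total weight. A link involving an incorrect pad variable is either violated or involves an incorrect block variable. So the incorrect pad variables also have small total weight. This proves (c). □

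### B.2 PROOF OF PROPOSITION 6

Condition on the conclusions of Lemma 4. Discard variables that occur in no constraint, so that $N\le qk^{1+\alpha/2}$.

*Step 1: Masking preserves stability.* Define the load of pad position $i$ by

$$\operatorname{load}_i=\sum_{j>b}\sum_{s=1}^{2r}\nu_j\mathbf 1\{a(j,s)=i\}.$$

Its mean is at most $2rq/b$, and its independent summands are at most $C/k$. Since $k/b\ge k^{2\alpha}$, Chernoff's bound gives $\operatorname{load}_i\le4rq/b\le4rqC\nu_i$ for all $i$, with probability $1-o(1)$.

For a sign vector $v$, let $x$ be given by (1), and write $\operatorname{viol}(v)=\operatorname{viol}(x)$. Let $D_0(v)$ be the expected fraction of slots of a uniform constraint on which $v$ and $v^*$ differ.

A violated constraint has an incorrect slot. Conversely, a constraint with an incorrect slot involves either a variable with $x_j\ne\pi_j$ or a variable whose mask contains an incorrect pad bit. Therefore

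$$\frac{\operatorname{viol}(v)}{q'}\le D_0(v)\le\sum_j\nu_j\mathbf 1\{x_j\ne\pi_j\}+\sum_i\operatorname{load}_i\mathbf 1\{p_i\ne p_i^*\}\le C_1\operatorname{viol}(v)+o(1).\tag{4}$$

Here $C_1\ge2q'$ is a constant that does not depend on $L$.

*Step 2: Choose $L$.* We have $F(0)=1$, $F(1)=0$ and $|F'|\le2^L$. Also,

$$2^l(1-t)^{2^l-1}\le2\sum_{i=2^{l-1}}^{2^l-1}(1-t)^i.$$

Summing over $l$ gives $|tF'(t)|\le2/L$. Hence

$$|F(t)-F(t')|\le\frac2L\,\big|\ln(t/t')\big|\qquad\text{for }t,t'\in(0,1].\tag{5}$$

Choose $L$ with $(2/L)\ln C_1\le\xi/2$. This fixes $S$, and then $J$ and $\kappa$.

*Step 3: Evaluate the vertices.* Let $\Psi(v)=G^{-1}\sum_g\tilde f_g(v_g)$. Since $N/G\to0$, Hoeffding's inequality and a union bound over the $2^N$ vertices show that, with probability $1-o(1)$,

$$\Psi(v)=F(\operatorname{viol}(v))+o(1),\qquad D(v)=D_0(v)+o(1)$$

at every vertex. By (4), (5) and the Lipschitz continuity of $F$,

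$$|\Psi(v)-F(D(v))|\le\xi/2+o(1)\qquad\text{for all }v\in\{\pm1\}^N.\tag{6}$$

*Step 4: Extend to the cube.* The function $D$ is a weighted average of the quantities $(1-v_iv_i^*)/2$. Flipping one coordinate of $v^*$ gives $D_0=O(1/b)$, and hence $D=o(1)$. So every weight is $o(1)$.

Given $v\in[-1,1]^N$, let $\hat v$ have independent sign coordinates with mean $v$. Then $D(\hat v)$ has mean $D(v)$ and variance $o(1)$. By multilinearity, $\mathbb E\Psi(\hat v)=\Psi(v)$. Taking expectations in (6) gives $|\Psi(v)-F(D(v))|\le\xi$ for large $k$.

By (2), the treated mean in stratum $(g,j)$ equals

$$\frac12+\frac{\gamma_{g,j}}{4(1+\lambda_j\cdot v_g)}.$$

Lemma 5 now gives $|\theta(P_v)-\frac12-\kappa\Psi(v)|\le\kappa\xi$, which proves (a).

The first claim in (b) follows from $D(v^*)=0$. Every constraint has a slot of the form $(j,0)$, so $D(p^*,0)\ge1/(2q')$. By (5) with $t'=1$, we get $F(D(p^*,0))\le\xi/2$. For uniform signs $c$, the value $D(p^*,c)$ has mean $D(p^*,0)$ and variance $o(1)$. The second claim follows.

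*Step 5: Check Definition 2.* Property 1 is immediate from the construction. Property 2 follows from (a), because $D(v^*)=0$ and $D(-v^*)=1$.

For $j\le S$, stratum $(g,j)$ satisfies $\mathbb E[2X-1\mid Z]=\eta v_{g,j}$. Thus every coordinate of $v$ that affects the law is an affine function of two cell probabilities. Substitute these expressions into the formulas for the $4K$ cells and into the inequalities $|v_i|\le1$. This describes $\mathcal P$ by $O(K)$ linear constraints, each with $O(1)$ nonzero coefficients of $O(\log K)$ bits. The description does not require $v^*$. Property 4 follows for large $n_0$.

For an observation with $Z=(g,j)$, define

$$\psi=\frac12-\frac{J}{2\eta q'}\,v^*_{g,j}(2X-1)\quad\text{if }j\le q',\qquad\psi=\frac12\quad\text{otherwise}.$$

Then $\mathbb E\psi=D(v)$, and the standard deviation of $\psi$ is at most $J/\eta$. Let $\hat D$ be the mean of $n_0$ observations of $\psi$, clipped to $[0,1]$. The estimator $\frac12+\kappa F(\hat D)$ has expected error at most

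$$2\kappa\xi+\frac{\kappa2^LJ}{\eta\sqrt{n_0}}.$$

This is at most $\eta\kappa$ for a large constant $n_0$, which proves property 3. □

### B.3 PROOF OF LEMMA 7

Except with probability $2^{-n}$, the observed value of $\sigma$ has a fibre of density at least $2^{-2n}$. Condition on such a value. Let $p,p'$ be independent and uniform on its fibre, and put $R=p\cdot p'/b$.

Fix $p'$ and compare $p$ with a uniform sign vector. Khintchine's inequality gives

$$\mathbb ER^{rn}\le2^{2n}(rn/b)^{rn/2}.$$

By monotonicity of norms, $\mathbb ER^{ri}\le(4rn/b)^{ri/2}$ for $1\le i\le n$.

For a set $I$ of coordinates of $\chi$, independence of the positions gives

$$\mathbb E_{a'}\Big(\mathbb E_p\prod_{j\in I}\chi_j\Big)^2=\mathbb ER^{r|I|}.$$

The sum over nonempty $I$ is at most $\sum_{i\ge1}\zeta^i\le2\zeta$. By Parseval's identity and Cauchy–Schwarz, the expected distance of the conditional law of $\chi$ from uniform is at most $\frac12\sqrt{2\zeta}\le\sqrt\zeta$. □

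### B.4 PROOF OF PROPOSITION 8

By isolation and repetition, it suffices to find the satisfying input $w$ of a uniquely satisfiable circuit with constant probability. We stop each subroutine at its time bound and verify every candidate. Other circuits therefore cannot cause a false positive.

Draw a uniform binary Toeplitz matrix $A$ with $b$ rows. Add gates computing $Aw$, and mark their outputs. Take $k=s\operatorname{polylog}s$ large enough to bound the resulting circuit size. Apply the construction of Section 4.3, so that $p^*=Aw$. We may give the separator exactly $n$ samples.

*Step 1: A sample reads one slot.* Since $\|\lambda_j\|_1\le\eta$, we can write

$$\lambda_j\cdot v_g=\mathbb E[\eta\,\epsilon\,v_{g,i}],$$

where the law of the random index $i\in[S]$ and sign $\epsilon$ depends only on $j$. Any leftover probability is assigned to a uniform sign. The conditional law in (2) is affine in $t$. We can therefore sample from $P_v$ by drawing $(g,j,i,\epsilon)$, reading slot $i$ of group $g$, and using $t=\eta\epsilon v_{g,i}$.

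Let $\omega$ consist of the randomness of Lemma 4, the groups, and these choices for all $n$ samples. It does not include the masking positions $a$. The pair $(A,\omega)$ determines $\pi$ and the names of the slots that are read, and it is independent of $a$.

Call $\omega$ *good* if Lemma 4 succeeds and, for each variable $j>b$, at most $r$ samples read a slot of the form $(j,\cdot)$. For every $A$, this has probability $1-o(1)$. Indeed, the number of groups involving $j$ is binomial with mean $O(k^\alpha)$. With probability $1-o(1)$, every such $j$ therefore lies in an $O(1/k)$ fraction of the groups. Given this, the probability that some $j$ is read more than $r$ times is at most $N\cdot O(n/k)^r=o(1)$.

*Step 2: Score a candidate pad.* Fix $(A,\omega)$. Let $U$ be the set of $j$ for which slot $(j,0)$ is read, so that $|U|\le n$. For $p\in\{\pm1\}^b$ and $\tau\in\{\pm1\}^U$, consider the following experiment. Draw $a$, build the polytope, and run the separator on samples generated with pad $p$ and

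$$c_j=\tau_j\prod_{s=1}^{2r}p_{a(j,s)}\qquad(j\in U).$$

Let $\phi(p,\tau)$ be the probability of output one. Let $\bar\phi(p)$ be its average over uniform $\tau$, and define

$$\operatorname{Adv}(p)=\max_\tau\phi(p,\tau)-\bar\phi(p)\in[0,1].$$

Set the score to zero if the encoding aborts. The experiment requires neither $w$ nor $\pi$.

*Step 3: The true pad has a large score.* With $p=Aw$ and $\tau=\pi|_U$, the experiment samples from $P_{v^*}$. With $p=Aw$ and uniform $\tau$, it samples from $P_{(p^*,c)}$ for uniform $c$.

By Proposition 6, up to events of probability $o(1)$, the polytope belongs to the class and these two laws have effects on opposite sides of $\theta_0$. Both are at distance at least $(\frac12-3\xi)\kappa>(\frac12-\eta)\kappa$ from $\theta_0$. The separator's guarantee gives

$$\mathbb E_{A,\omega}\operatorname{Adv}(Aw)\ge2\eta-o(1).\tag{7}$$

*Step 4: A uniform pad has a small score.* Fix $A$ and a good $\omega$. Let $p$ be uniform, and let $\tau(p)$ maximize $\phi(p,\cdot)$. For each $j\in U$, choose $r$ of its $2r$ mask slots that no sample reads. Let $a'$ be the positions in these slots, and let $\chi_j$ be the product of their pad bits. Condition on all other entries of $a$.

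Let $\sigma(p)$ record one bit for each slot that is read. For a slot holding a pad bit, record that bit. For a slot $(j,0)$, record $\tau_j(p)$ times the product of the $r$ mask bits whose positions have been fixed. Then $\sigma$ has at most $n$ bits and does not depend on $a'$.

The separator's input, including the polytope, can be generated from $(a',\sigma,\chi)$ and independent randomness. Replacing $\chi$ by uniform signs gives the experiment that defines $\bar\phi$. Since $n\le b^{1-\alpha}$ and $\alpha r/2\ge1$, we have

$$\zeta\le(4r)^{r/2}\,n/b=o(1).$$

Also $n\to\infty$. Lemma 7 and averaging now yield

$$\mathbb E_{A,\omega,p}\operatorname{Adv}(p)=o(1).\tag{8}$$

*Step 5: Decode.* Given $(A,p)$, draw $\omega$ and run the experiment $O(n/\eta^2)$ times for each $\tau$. With probability $1-o(1)$, this estimates $\operatorname{Adv}(p)$ to within $\eta/4$. Output a bit $\mathcal D(A,p)$ whose probability of being one equals the estimate. The time is $2^n\operatorname{poly}(k,T)$. By (7) and (8), for large $k$,

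$$\mathbb E\mathcal D(A,Aw)-\mathbb E\mathcal D(A,p)\ge\eta,$$

where $p$ is uniform and independent of $A$.

Expand the acceptance probability in the Fourier basis in $p$. For some nonzero $I\in\mathbb F_2^b$,

$$\mathbb E\Big[(2\mathcal D(A,p)-1)\Big(\prod_{i:I_i=1}p_i\Big)(-1)^{(A^\top I)\cdot w}\Big]\ge\eta2^{-b}.$$

The linear map $A\mapsto A^\top I$ is surjective on Toeplitz matrices, because the last nonzero entry of $I$ makes its equations triangular in the diagonals of $A$.

Given $u$, sample $A$ uniformly subject to $A^\top I=u$, sample $p$ uniformly, and output $(2\mathcal D(A,p)-1)\prod_{i:I_i=1}p_i$. For uniform $u$, this has correlation at least $\eta2^{-b}$ with $(-1)^{u\cdot w}$. Run Goldreich–Levin decoding for each of the fewer than $2^b$ choices of $I$, and check the candidates. This finds $w$ with probability at least $1/2$, in time $2^{O(b)}\operatorname{poly}(k,T)$. □

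### B.5 PROOF OF PROPOSITION 9

*Step 1: Continuity.* Let $\mu_P(z)$ be the treated mean, chosen arbitrarily in $[0,1]$ on empty strata. Writing cells in the order $(z,x,y)$, we have

$$P(Z=z,X=1)\big(\mu_P(z)-\mu_Q(z)\big)=(1-\mu_Q(z))(P-Q)(z,1,1)-\mu_Q(z)(P-Q)(z,1,0).$$

Summing absolute values and using overlap gives $\sum_zP(z)|\mu_P(z)-\mu_Q(z)|\le2d_{TV}(P,Q)/\beta$. Hence

$$|\theta(P)-\theta(Q)|\le(1+2/\beta)\,d_{TV}(P,Q).$$

An estimator from $n_0$ samples is a table of $(4K)^{n_0}$ numbers in $[0,1]$. Its risk is $(n_0+1+2/\beta)$-Lipschitz in $P$. Choose a constant $\rho>0$ so that a change of $2\rho$ in total variation changes every risk by at most $\varepsilon/4$.

*Step 2: Exponential time.* Partition $\mathbb R^{4K}_+$ into boxes of side $\rho/K$. At most $2^{4K+K/\rho}$ boxes meet the simplex. Use linear programming to choose a point of $\mathcal P$ from the closure of each of these, where one exists. The chosen points form a $2\rho$-net of $\mathcal P$.

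Minimizing the maximum risk over this net is a linear program of size $2^{O(K)}$ times a polynomial. Its value is at most $\varepsilon$. Its solution therefore has risk at most $5\varepsilon/4$ on $\mathcal P$, which proves (a).

*Step 3: Polynomial time if $\mathsf{NP}\subseteq\mathsf{BPP}$.* The rational points of $\mathcal P$ of a suitable polynomial bit length also form a $2\rho$-net. To see this, write a point as a convex combination of at most $4K$ vertices and round the weights.

Some table with entries on a grid of mesh at most $\varepsilon/8$ has risk at most $5\varepsilon/4$ at all these points. The table has polynomial length, and its risk at a given point is computable in polynomial time. It can therefore be found by prefix search with a $\Sigma_2^p$ oracle.

If $\mathsf{NP}\subseteq\mathsf{BPP}$, the polynomial hierarchy is contained in $\mathsf{BPP}$ [Zachos, 1988]. The search can then be run in polynomial time with failure probability at most $\varepsilon/4$. The total expected error is at most $5\varepsilon/4+\varepsilon/4+\varepsilon/4\le2\varepsilon$, which proves (b). □
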